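\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}

\title{A Short Proof of the Central Limit Theorem\\ for the Zig-Zag Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Zig-Zag process is a non-reversible Markov process whose time averages are
used to estimate expectations under a target distribution. For the
one-dimensional process, Bierkens and Duncan proved a central limit theorem
(CLT) with an explicit asymptotic variance, by means of Foster--Lyapunov theory
and the martingale CLT. In this paper we give a short proof which uses neither.
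We write down a solution of the Poisson equation and stop the associated
martingale at the origin. This gives recurrence, the mean and the variance, and
reduces the theorem to the CLT for i.i.d.\ random variables. The drift and
integrability conditions of the original theorem are not needed, and the initial
distribution may be arbitrary. The same formula also yields the functional CLT
and the diffusion limit for large switching rates.
\end{abstract}

\section{Introduction}

Markov chain Monte Carlo methods estimate an expectation by averaging along a
trajectory, and the error bars attached to such an estimate rest on a central
limit theorem (CLT). Among the non-reversible samplers developed in the last
decade, one of the simplest is the Zig-Zag process \cite{BR,BFR}. In one
dimension it is a process $Z(t)=(X(t),\Theta(t))$ in which the position $X$
travels at velocity $\Theta\in\{-1,+1\}$, and the velocity is reversed at a rate
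$\lambda(Z(t))$ adapted to the target density $\pi$.

The main theorem of Bierkens and Duncan \cite[Theorem 2]{BD} states that, for a
centred observable $g$ and under a Foster--Lyapunov drift condition and an
integrability condition, the stationary process satisfies
\begin{equation}\label{eq:clt}
 \frac1{\sqrt t}\int_0^t g(Z(s))\,ds\Rightarrow\mathcal N(0,\sigma_g^2)
 \quad\text{as } t\to\infty,
\end{equation}
whenever an explicit integral $\sigma_g^2$ is finite. Their proof first
establishes that compact sets are petite and that the invariant distribution is
unique, by adapting arguments of \cite{BR}. It then obtains Harris recurrence
and a solution of the Poisson equation from a theorem of Glynn and Meyn
\cite{GM}, identifies the part of this solution which is odd in the velocity,
and applies the CLT for martingales with stationary ergodic increments. We know
of no other proof in this generality. The recent survey \cite{B26} refers to
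\cite{BD} for the variance formula, and the multidimensional CLT of \cite{BRZ}
requires growth conditions on the potential.

In this paper we prove \eqref{eq:clt} for every centred $g$ with
$\sigma_g^2<\infty$ and every initial distribution, using only optional stopping
and the classical limit theory of i.i.d.\ sums. The proof rests on the formula
\eqref{eq:phi} for a solution of the Poisson equation. For non-negative
observables this solution is visibly non-negative on the right half-line. It
therefore serves as its own Lyapunov function, and it gives the expected
integral of any function over an excursion from the origin. The mean and the
variance of the integral of $g$ over a cycle are then immediate.

Several ingredients come from earlier work. The differential equation
\eqref{eq:ode} and the quadratic variation in Lemma~\ref{lem:poisson} appear in
\cite[Lemmas 1 and 2]{BD} and their proofs; we derive what we need afresh.
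Cutting the trajectory at the origin is the method of \cite[Theorem 1]{BD},
where it is confined to unimodal targets with canonical rates, so that each
excursion has a single switch. Before that, Fontbona, Gu\'erin and Malrieu
\cite{FGM12} computed the occupation measure of an excursion for two-valued
rates by a recursive decomposition. Mean passage times for space-dependent rates
were found by quadrature in \cite{ADP}, and combining quadratures with cycles is
classical for one-dimensional diffusions \cite{Mandl}. Our contribution is the
observation that, with \eqref{eq:phi}, the cycle argument works for arbitrary
rates without any knowledge of the law of an excursion.

Section~\ref{sec:zigzag} recalls the process and solves its Poisson equation.
The CLT is proved in Section~\ref{sec:general}, with a standard renewal lemma
whose proof is included in Appendix~\ref{app:renewal}. The rest of the paper is
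not needed for that proof: Sections~\ref{sec:fclt} and~\ref{sec:example} give
the functional CLT and an example, and Section~\ref{sec:diffusion} recovers the
diffusion limit of \cite{BD}.

\subsection{Notation}

Let $E=\R\times\{-1,+1\}$. All functions are Borel measurable. For $h:E\to\R$ we
write $h_\pm(x)=h(x,\pm1)$, and functions on $\R$ are also regarded as functions
on $E$. The positive and negative parts of a number $c$ are $(c)^+$ and $(c)^-$.
We write $\P_z$ and $\P_\eta$ for the law of the process started from a point
$z$ or a distribution $\eta$. The symbol $\Rightarrow$ denotes convergence in
distribution, $B$ is a standard Brownian motion, and $\mathcal N(0,0)$ is the
point mass at zero.

\section{The Zig-Zag process and its Poisson equation}\label{sec:zigzag}

We work under the standing assumption of \cite{BD}, except that we do not
require the rates to be positive in the tails.

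\begin{assumption}\label{ass}
The function $\lambda:E\to[0,\infty)$ is continuous, and with
$U(x):=\int_0^x(\lambda_+-\lambda_-)\,dy$ we have
$k:=\int_\R e^{-U}\,dx<\infty$.
\end{assumption}

Let $\pi:=e^{-U}/k$, and let $\mu$ be the probability measure on $E$ given by
$\mu(h):=\frac12\int_\R(h_++h_-)\pi\,dx$.

The Zig-Zag process is the right-continuous strong Markov process $Z=(X,\Theta)$
in which $X(t)=X(0)+\int_0^t\Theta(s)\,ds$, and $\Theta$ changes sign at the
jumps of a counting process $N$ with intensity $\lambda(Z(t))$; see
\cite{Davis}. Its generator is
\[
 L\phi(x,\theta)=\theta\,\partial_x\phi(x,\theta)
 +\lambda(x,\theta)\{\phi(x,-\theta)-\phi(x,\theta)\}.
\]
Since $|X(t)-X(0)|\le t$, under $\P_z$ any continuous function of $Z$, including
the intensity, is bounded by a constant on each bounded time interval. In
particular such an interval contains finitely many switches. We use the basic
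property of a counting process with bounded intensity
\cite[Section II.4]{ABGK}: if $H$ is predictable and bounded on bounded time
intervals, then
\begin{equation}\label{eq:comp}
 I(t):=\int_0^tH(s)\,\{dN(s)-\lambda(Z(s))\,ds\}
 \quad\text{and}\quad
 I(t)^2-\int_0^tH(s)^2\lambda(Z(s))\,ds
\end{equation}
are martingales. Taking $H(s)=\1_{\{X(s)=0\}}$ shows that almost surely no
switch takes place at the origin.

The following lemma does not use the finiteness of $k$.

\begin{lemma}\label{lem:poisson}
Let $g:E\to\R$ be locally integrable, and let $\psi:\R\to\R$ be a locally
absolutely continuous solution of
\begin{equation}\label{eq:ode}
 \psi'-U'\psi=-\tfrac12(g_++g_-)\quad\text{a.e.}
\end{equation}
Define
\begin{equation}\label{eq:phi}
 \phi(x,\theta):=(1+\theta)\psi(x)+\int_0^x(g_-+2\lambda_-\psi)\,dy .
\end{equation}
Then $L\phi=-g$ a.e., and under every $\P_z$ the processes
\[
 M(t):=\phi(Z(t))-\phi(Z(0))+\int_0^tg(Z(s))\,ds
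 \quad\text{and}\quad
 M(t)^2-4\int_0^t(\lambda\psi^2)(Z(s))\,ds
\]
are martingales.
\end{lemma}

\begin{proof}
Since $\phi_+-\phi_-=2\psi$ and $\lambda_+-\lambda_-=U'$, we have almost
everywhere
\[
 (L\phi)_-=-\phi_-'+2\lambda_-\psi=-g_-,\qquad
 (L\phi)_+=\phi_+'-2\lambda_+\psi=2(\psi'-U'\psi)+g_-=-g_+ .
\]
At a switch, $\phi(Z(s))$ jumps by $H(s):=-2\Theta(s-)\psi(X(s))$. Between
switches it is absolutely continuous, and by the display its derivative is
$-g(Z(s))-\lambda(Z(s))H(s)$ for almost every $s$. Hence $M$ is the process $I$
of \eqref{eq:comp}, with $H^2=4\psi(X)^2$.
\end{proof}

For any $g\in L^1(\mu)$, centred or not, equation \eqref{eq:ode} is solved by
\begin{equation}\label{eq:psi}
 \psi_g(x):=\frac1{2\pi(x)}\int_x^\infty(g_++g_-)\,\pi\,dy .
\end{equation}
We write $\phi_g$ and $M_g$ for the corresponding function and martingale.

\section{Central limit theorems}\label{sec:clt}

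\subsection{The CLT for general switching rates}\label{sec:general}

Let $o:=(0,+1)$ and $\tau:=\inf\{t>0:Z(t)=o\}$. We first compute expected
integrals over a cycle from $o$ to $o$.

\begin{lemma}\label{lem:cycle}
Suppose Assumption~\ref{ass} holds. Then $\P_z(\tau<\infty)=1$ for all $z\in E$,
and for every $h$ which is non-negative or $\mu$-integrable,
\begin{equation}\label{eq:cycle}
 \E_o\int_0^\tau h(Z(s))\,ds=2k\,\mu(h).
\end{equation}
\end{lemma}

\begin{proof}
Let $T:=\inf\{t>0:X(t)=0\}$, and start from $z=o$ or from $z=(x,\theta)$ with
$x>0$. For bounded $h\ge0$, optional stopping of $M_h$ gives
\begin{equation}\label{eq:stop}
 \E_z\int_0^{t\wedge T}h(Z(s))\,ds=\phi_h(z)-\E_z\,\phi_h(Z(t\wedge T)).
\end{equation}
By \eqref{eq:phi} and \eqref{eq:psi}, $\phi_h\ge0$ on $\{x\ge0\}$. Taking $h=1$
we get $\E_zT\le\phi_1(z)<\infty$, and so $Z(T)=(0,-1)$ almost surely.

If $h$ has compact support, then $\psi_h(x)=0$ for large $x$, so $\phi_h$ is
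bounded on $\{x\ge0\}$. As $\phi_h(0,-1)=0$, letting $t\to\infty$ in
\eqref{eq:stop} gives
\[
 \E_o\int_0^Th(Z(s))\,ds=\phi_h(o)=2\psi_h(0)=\int_0^\infty(h_++h_-)e^{-U}\,dx .
\]
By monotone convergence the two outer expressions agree for all $h\ge0$.

The reflected process $-Z$ is a Zig-Zag process with rates $\lambda(-x,-\theta)$
and potential $U(-x)$. Hence $Z$ reaches $o$ almost surely from $(0,-1)$ and
from $\{x<0\}$, and the expected integral of $h$ on the way from $(0,-1)$ to $o$
is $\int_{-\infty}^0(h_++h_-)e^{-U}\,dx$. By the strong Markov property at $T$,
the time $\tau$ is finite from every starting point, and the two halves add up
to \eqref{eq:cycle}. The integrable case follows by linearity.
\end{proof}

The passage from cycles to continuous time is the classical CLT of renewal
theory \cite{Smith}, in the form given in \cite[Theorem 1.4]{Janson} but with an
initial delay. It is proved in Appendix~\ref{app:renewal}.

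\begin{lemma}\label{lem:renewal}
Let $A$ be a continuous real process and let $0\le\tau_0<\tau_1<\cdots$ be
finite random times. For $i\ge1$ put
\[
 \ell_i:=\tau_i-\tau_{i-1},\qquad Y_i:=A(\tau_i)-A(\tau_{i-1}),\qquad
 W_i:=\max_{\tau_{i-1}\le t\le\tau_i}|A(t)-A(\tau_i)| .
\]
Suppose the triples $(\ell_i,Y_i,W_i)$ are i.i.d.\ and independent of $\tau_0$,
with $\E\ell_1=m<\infty$, $\E Y_1=0$ and $\E Y_1^2=m\sigma^2<\infty$. Then
$A(t)/\sqrt t\Rightarrow\mathcal N(0,\sigma^2)$ as $t\to\infty$.
\end{lemma}

\begin{theorem}[CLT for the Zig-Zag process]\label{thm:clt}
Suppose Assumption~\ref{ass} holds. Let $g\in L^1(\mu)$ satisfy $\mu(g)=0$ and
\[
 \sigma_g^2:=4\int_E\lambda(x,\theta)\,\psi_g(x)^2\,d\mu(x,\theta)<\infty .
\]
Then \eqref{eq:clt} holds under $\P_\eta$ for every initial distribution $\eta$.
\end{theorem}

\begin{proof}
Let $A(t):=\int_0^tg(Z(s))\,ds$, and let $\tau_0<\tau_1<\cdots$ be the
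successive visits of $Z$ to $o$. They are finite by Lemma~\ref{lem:cycle}. By
the strong Markov property the cycles between them are independent of each other
and of $\tau_0$, and are distributed as $(Z(s))_{s\le\tau}$ under $\P_o$. By
\eqref{eq:cycle},
\[
 \E_o\tau=2k,\qquad \E_oA(\tau)=2k\,\mu(g)=0 .
\]
A cycle ends where it began, so $A(\tau)=M_g(\tau)$ under $\P_o$. By
Lemma~\ref{lem:poisson} and \eqref{eq:cycle} again,
\[
 \E_oM_g(t\wedge\tau)^2=4\,\E_o\int_0^{t\wedge\tau}(\lambda\psi_g^2)(Z(s))\,ds
 \ \uparrow\ 2k\,\sigma_g^2\quad\text{as }t\to\infty .
\]
The stopped martingale is thus bounded in $L^2$, so it converges in $L^2$, and
$\E_oA(\tau)^2=2k\,\sigma_g^2$. Lemma~\ref{lem:renewal} applies with $m=2k$.
\end{proof}

\begin{remark}
Theorem 2 of \cite{BD} is the case $\eta=\mu$ of Theorem~\ref{thm:clt}, with the
same $\psi_g$ and $\sigma_g^2$, under two further hypotheses. The first is a
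drift condition $LV\le-f+b\1_C$, with $C$ petite and $f\ge\max(1,|g|)$. The
second is that $V$, or the solution of the Poisson equation supplied by
\cite{GM}, is $\mu$-integrable.
\end{remark}

\begin{remark}
We have not used that $\mu$ is the unique invariant distribution, and this too
follows from Lemma~\ref{lem:cycle}. Let $(P_s)$ be the semigroup of $Z$ and let
$h$ be bounded. The strong law applied to the cycles, followed by bounded
convergence, gives $t^{-1}\int_0^tP_sh(z)\,ds\to\mu(h)$ for all $z$. The limit
of the left side is unchanged if $h$ is replaced by $P_rh$, so $\mu$ is
invariant. Integrating over $z$ against any invariant distribution shows that it
equals $\mu$.
\end{remark}

\subsection{The functional CLT}\label{sec:fclt}

To control the whole path we apply the same calculation to $|g|$. Define
\[
 \Psi(x):=\frac1{2\pi(x)}\int_{J(x)}(|g_+|+|g_-|)\,\pi\,dy,
\]
where $J(x)=[x,\infty)$ for $x\ge0$ and $J(x)=(-\infty,x]$ for $x<0$.

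\begin{theorem}[Functional CLT for the Zig-Zag process]\label{thm:fclt}
Suppose Assumption~\ref{ass} holds. Let $g\in L^1(\mu)$ satisfy $\mu(g)=0$ and
$\mu(\lambda\Psi^2)<\infty$. Then $\sigma_g^2<\infty$, and for every initial
distribution
\[
 \Big(\frac1{\sqrt n}\int_0^{nt}g(Z(s))\,ds\Big)_{t\in[0,1]}\Rightarrow\sigma_gB
 \quad\text{in }C([0,1])\text{ as }n\to\infty .
\]
\end{theorem}

\begin{proof}
Since $\mu(g)=0$ we have $|\psi_g|\le\Psi$, so $\sigma_g^2<\infty$. Let $T$ be
as in the proof of Lemma~\ref{lem:cycle}. Under $\P_o$,
\[
 \int_0^T|g(Z(s))|\,ds=\phi_{|g|}(o)+M_{|g|}(T).
\]
As $\psi_{|g|}=\Psi$ on $[0,\infty)$, Lemmas~\ref{lem:poisson}
and~\ref{lem:cycle} give $\E_oM_{|g|}(T)^2\le8k\,\mu(\lambda\Psi^2)$. The left
half of the cycle is handled by reflection. In the notation of
Lemma~\ref{lem:renewal} we therefore have $\E W_1^2<\infty$, and so
$\max_{i\le n}W_i/\sqrt n\to0$ almost surely.

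Let $S_j:=Y_1+\dots+Y_j$ and $\nu(t):=\min\{i:\tau_i>t\}$. Almost surely and
uniformly in $t\in[0,1]$, we have $\nu(nt)/n\to t/(2k)$ by the strong law, and
hence $(A(nt)-S_{\nu(nt)})/\sqrt n\to0$. Since $\E Y_1^2=2k\sigma_g^2$, the
result follows from Donsker's theorem and a random change of time
\cite[Section 14]{Bill}.
\end{proof}

\begin{remark}
Theorems~\ref{thm:clt} and~\ref{thm:fclt} contain the limit theorems for the
exponentially ergodic and heavy-tailed cases \cite[Theorems 3 and 4]{BD}. Only
the condition $\mu(\lambda\Psi^2)<\infty$ needs checking, and by symmetry we
consider the right tail. In both cases $\lambda_++\lambda_-\le CU'$ for $x$
beyond some $x_0>0$. If $|g(x,\theta)|\le h(x)$ there, Tonelli's theorem gives
\[
 \int_{x_0}^\infty U'\Psi^2e^{-U}dx
 \le\int_{x_0}^\infty(e^U)'\Big(\int_x^\infty he^{-U}dy\Big)^2dx
 \le2\int_{x_0}^\infty h(y)e^{-U(y)}\int_{x_0}^yh(x)\,dx\,dy .
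\]
For $h(x)=ce^{\alpha x}$ with $\alpha>0$ this is finite when
$\int_0^\infty e^{2\alpha x}\pi\,dx<\infty$, which is the condition of
\cite[Theorem 3]{BD}. For $h(x)=cx^{\beta-1}$ with $\beta\ge1$, and
$U'(x)\ge\alpha x^{-\kappa}$, it is finite when $\kappa<1$, or when $\kappa=1$
and $\beta<\alpha/2$. The last range improves on $\beta<(\alpha-1)/2$ in
\cite[Theorem 4]{BD}.
\end{remark}

\subsection{An example}\label{sec:example}

\begin{example}[A Poisson equation with no integrable solution]
Let $\pi(x)\propto(1+x^2)^{-2/3}$, and take
\[
 \lambda(x,\theta)=(\theta U'(x))^++\frac1{1+|x|},\qquad
 g(x)=\frac{\operatorname{sgn}(x)}{\sqrt{1+|x|}} .
\]
Then $\psi_g=\Psi$ has exact order $|x|^{1/2}$ at infinity, so
$\lambda\Psi^2\pi=O(|x|^{-4/3})$ and both theorems apply. On the other hand, any
solution of $L\phi=-g$ has $\frac12(\phi_+-\phi_-)=\psi_g+c/\pi$ for some
constant $c$. This is never $\pi$-integrable, since $\pi\psi_g$ has exact order
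$|x|^{-5/6}$. Thus Theorem~\ref{thm:clt} is strictly stronger than
\cite[Theorem 2]{BD}, even for the stationary process.
\end{example}

\section{The diffusion limit}\label{sec:diffusion}

Let $U\in C^1(\R)$ and let $\gamma\in C^1(\R)$ be positive. For $\epsilon>0$ let
$Z^\epsilon=(X^\epsilon,\Theta^\epsilon)$ be the Zig-Zag process with initial
distribution $\eta$ and rates
\[
 \lambda^\epsilon(x,\theta)=\lambda^0(x,\theta)+\gamma(x)/\epsilon,
 \qquad \lambda^0(x,\theta):=(\theta U'(x))^+ .
\]
Put $a:=1/\gamma$ and $b:=\frac12(a'-U'a)$.

\begin{theorem}[{\cite[Theorem 5]{BD}}]\label{thm:diffusion}
Suppose that the equation
\begin{equation}\label{eq:sde}
 d\xi(t)=b(\xi(t))\,dt+\sqrt{a(\xi(t))}\,dB(t),
\end{equation}
started from the first marginal of $\eta$, has a unique weak solution for all
$t\ge0$. Then $(X^\epsilon(t/\epsilon))_{t\ge0}\Rightarrow\xi$ in
$C([0,\infty))$ as $\epsilon\to0$.
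\end{theorem}

The proof is in Appendix~\ref{app:diffusion}. Like the proof in \cite{BD}, which
follows \cite{FGM12,FGM16}, it ends with the diffusion approximation theorem of
Ethier and Kurtz. The saving is in checking the hypotheses of that theorem.
Lemma~\ref{lem:poisson} gives the drift and the quadratic variation exactly, so
no expansions of the generator in $\epsilon$ are required.

\appendix
\section{Remaining proofs}

\subsection{Proof of Lemma~\ref{lem:renewal}}\label{app:renewal}

The first step is R\'enyi's argument for random sums \cite{Renyi}. The second is
\cite[Lemma 2.2]{Janson}, with an elementary bound in place of the key renewal
theorem.

Let $S_j:=Y_1+\dots+Y_j$, $\nu(t):=\min\{i:\tau_i>t\}$ and
$j(t):=\lfloor t/m\rfloor$. For $\varepsilon,\delta>0$, Kolmogorov's maximal
inequality on each side of $j(t)$ gives
\[
 \P\big(|S_{\nu(t)}-S_{j(t)}|>\varepsilon\sqrt t\big)
 \le\P\big(|\nu(t)-j(t)|>\delta t\big)+2\delta m\sigma^2/\varepsilon^2 .
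\]
The first term on the right tends to zero by the strong law, and $\delta$ is
arbitrary. The classical CLT for $S_{j(t)}$ therefore gives
$S_{\nu(t)}/\sqrt t\Rightarrow\mathcal N(0,\sigma^2)$.

For $t\ge\tau_0$ we have $|A(t)-A(\tau_0)-S_{\nu(t)}|\le W_{\nu(t)}$, so it
remains to show that $W_{\nu(t)}$ is bounded in probability. Let
$u(J):=\sum_{i\ge0}\P(\tau_i\in J)$. If $J$ is an interval of length one,
restarting at the first $\tau_i$ in $J$ shows that
\[
 u(J)\le\sum_{i\ge0}\P(\ell_1+\dots+\ell_i\le1)
 \le e\sum_{i\ge0}(\E e^{-\ell_1})^i=:C<\infty .
\]
Since $\tau_{i-1}$ is independent of $(\ell_i,W_i)$,
\begin{align*}
 \P(t\ge\tau_0,\ W_{\nu(t)}>K)
 &=\sum_{i\ge1}\P(t-\ell_i<\tau_{i-1}\le t,\ W_i>K)\\
 &=\E\big[u((t-\ell_1,t])\,\1_{\{W_1>K\}}\big]
 \le C\,\E\big[(1+\ell_1)\1_{\{W_1>K\}}\big].
\end{align*}
This bound does not depend on $t$ and tends to zero as $K\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:diffusion}}\label{app:diffusion}

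The coefficients $a>0$ and $b$ are continuous. Hence \eqref{eq:sde} has a weak
solution up to explosion, unique in law, from every starting point, and the
absence of explosion does not depend on that point
\cite[Theorems 5.5.15 and 5.5.29]{KS}. By our hypothesis \eqref{eq:sde} is
therefore well posed. By conditioning we may assume that $Z^\epsilon(0)$ is a
fixed point of $E$.

We use the following case of \cite[Theorem 7.4.1]{EK}. Let $\xi^\epsilon$ be
continuous processes with a common starting point. Let $D^\epsilon$ be
c\`adl\`ag and $Q^\epsilon$ continuous and non-decreasing, such that
$\xi^\epsilon-D^\epsilon$ and $(\xi^\epsilon-D^\epsilon)^2-Q^\epsilon$ are
martingales. Suppose that for each $R$ the quantities
\begin{equation}\label{eq:EK}
 D^\epsilon(t)-\int_0^tb(\xi^\epsilon(s))\,ds,\qquad
 Q^\epsilon(t)-\int_0^ta(\xi^\epsilon(s))\,ds
\end{equation}
are at most $C_R\,\epsilon$ in absolute value, with $C_R$ a constant, for
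$t\le R\wedge\inf\{s:|\xi^\epsilon(s)|\ge R\}$. (The jumps of $D^\epsilon$ are
then at most $2C_R\,\epsilon$ on that interval.) Then $\xi^\epsilon$ converges
in distribution to the solution of the well-posed equation \eqref{eq:sde}.

Apply Lemma~\ref{lem:poisson} to $Z^\epsilon$ with $\psi=\epsilon a/2$ and
$g=-\epsilon b$, which satisfy \eqref{eq:ode}. Since
$2\lambda^\epsilon_-\psi=1+\epsilon a(U')^-$, formula \eqref{eq:phi} reads
\[
 \phi(x,\theta)=x+\epsilon\,r(x,\theta),\qquad
 r(x,\theta):=\frac{1+\theta}2\,a(x)+\int_0^x\{a(U')^--b\}\,dy .
\]
Moreover $4\lambda^\epsilon\psi^2=\epsilon(a+\epsilon a^2\lambda^0)$. Put
$\zeta^\epsilon(t):=Z^\epsilon(t/\epsilon)$ and
$\xi^\epsilon(t):=X^\epsilon(t/\epsilon)$. The lemma gives the two required
martingales, with
\[
 D^\epsilon(t)=\int_0^tb(\xi^\epsilon(s))\,ds
 -\epsilon\{r(\zeta^\epsilon(t))-r(\zeta^\epsilon(0))\},\qquad
 Q^\epsilon(t)=\int_0^t(a+\epsilon a^2\lambda^0)(\zeta^\epsilon(s))\,ds .
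\]
The functions $r$ and $a^2\lambda^0$ are continuous and do not depend on
$\epsilon$, so the bounds on \eqref{eq:EK} hold. \qed

\end{document}
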